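# Sufficient Representation by Distance Covariance: A Counterexample and Sharp Dimension Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to learn a representation $R\in\mathbb R^r$ of a predictor $X$ is to maximize its distance covariance with the response $Y$ while matching its law to a reference distribution. We study when this produces a sufficient representation, that is, when $Y\perp\!\!\!\perp X\mid R$. First, the method can fail when $r$ is correctly specified: for every $r$ there is a classification problem with $X\sim N(0,I_r)$ in which every optimal Gaussian representation is independent of the Bayes classifier. Second, enough dimensions repair it. With a Gaussian reference, the optimizers are sufficient for all $K$-class problems if and only if $r\ge K-1$. For regular models with a scalar index, including nonparametric regression with additive noise, the exact threshold is $r=2$. If the conditional laws of $Y$ form a family of dimension $k$, then $r>2k$ suffices, and the information lost is bounded by a power of the excess risk. The sufficiency guarantees hold for every reference density with a finite second moment.

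## 1 Introduction

Supervised representation learning seeks a low-dimensional summary $R$ of $X$ that keeps all the information about $Y$. Sufficiency is preserved by one-to-one transformations, so the representation must be normalized. Huang et al. (2020) proposed to fix the law of $R$ to be Gaussian and to maximize the distance covariance (Székely et al., 2007) between $R$ and $Y$. This dependence measure can be estimated by a U-statistic, and the approach has been used in transfer learning (Ge et al., 2025), fair learning (Zhou et al., 2025) and learning under covariate shift (Jiao et al., 2026).

The theory of the method bounds the excess risk and reads a vanishing excess risk as asymptotic sufficiency. The link between the two is a data-processing property postulated for the dependence measure (Huang et al., 2020, Section 3.1; Ge et al., 2025, Section 3.1.1). Mutual information has this property, and criteria based on it or on conditional covariance operators do characterize sufficiency (Zheng et al., 2022; Fukumizu et al., 2009). Distance covariance does not have it, since it changes under one-to-one transformations.

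Restricted versions of the problem are better understood. For linear representations, Sheng and Yin (2016) recover the central subspace when the relevant and irrelevant parts of $X$ are independent. In the closest earlier work, Liu and Ruan (2024) show that maximizing a kernel dependence measure over subsets or reweightings of the input coordinates can discard a relevant feature, already with binary labels. Neither result covers unrestricted nonlinear representations, which can rearrange the data in any way that respects the reference law.

This leaves three questions.

- (i) If an $r$-dimensional sufficient representation exists, is the optimal $r$-dimensional representation sufficient?
- (ii) If not, how large must $r$ be?
- (iii) Does a small excess risk imply approximate sufficiency?

We answer (i) in the negative for every $r$. We answer (ii) exactly for classification and for scalar-index models, and within a factor of two in general. Above these thresholds the answer to (iii) is positive. In particular, and in contrast with feature selection, the nonlinear method is always sufficient for binary labels.

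Our proofs treat the objective as a convex quadratic function of a coupling. Linearizing such a function at an optimum and applying transport duality is a known technique for Gromov–Wasserstein problems (Vayer, 2020; Dumont et al., 2022). Here the linearized cost can be degenerate, and the main work is to exploit the quadratic term where that happens.

Section 2 gives the setup, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for a Hilbert norm, $\mathbb B(z,h)$ for a closed ball and $\mathcal W_1$ for the 1-Wasserstein distance. The set of couplings of $\gamma$ and $\nu$ is $\Pi(\gamma,\nu)$. Primes on random variables denote independent copies. Positive constants $c,C$ may change from line to line.

### 2.1 Sufficient representation with a reference law

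#### 2.1.1 Setup

Let $X\in\mathbb R^d$ and $Y\in\mathbb R^q$. In $K$-class classification, $Y$ is a one-hot vector and $\eta(X)=\mathbb E[Y\mid X]$. A *representation* is a square-integrable random vector $R\in\mathbb R^r$ with $R\perp\!\!\!\perp Y\mid X$. This includes deterministic and randomized encoders. It is *sufficient* if $Y\perp\!\!\!\perp X\mid R$.

#### 2.1.2 Loss for representation learning

The squared distance covariance is
$$\mathcal V[R,Y]=\mathbb E|R-R'||Y-Y'|+\mathbb E|R-R'|\,\mathbb E|Y-Y'|-2\,\mathbb E|R-R'||Y-Y''|.$$
For a reference law $\gamma$ on $\mathbb R^r$, a *maximizer* is a representation attaining
$$\mathcal V^*=\max\{\mathcal V[R,Y]:R\sim\gamma\}.$$
Maximizers exist. If $X$ has no atoms, deterministic encoders have the same supremum, so the results below also cover optimization over deterministic encoders (Lemma 1).

A trained network matches $\gamma$ only approximately. We measure the mismatch with a Wasserstein penalty, as in Jiao et al. (2024), and define the *excess risk*
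$$\Delta(R)=\mathcal V^*-\mathcal V[R,Y]+\tau\,\mathcal W_1(\mathrm{law}(R),\gamma).$$
We fix $\tau>2B^2$, with $B$ as in Assumption 1 below. By Lemma 1, $\Delta\ge0$, with equality exactly at the maximizers.

### 2.2 Embedding and measure of information loss

With $c_q=\pi^{(q+1)/2}/\Gamma((q+1)/2)$, one has (Székely et al., 2007)
$$|y|=c_q^{-1}\int_{\mathbb R^q}(1-\cos\langle\xi,y\rangle)\,|\xi|^{-q-1}d\xi.\tag{1}$$
Let $\mathcal H=L^2(c_q^{-1}|\xi|^{-q-1}d\xi)$, viewed as a real Hilbert space, and let $\phi(y)=e^{i\langle\cdot,y\rangle}-1$. Then $\|\phi(y)-\phi(\tilde y)\|^2=2|y-\tilde y|$. Define
$$M=\mathbb E[\phi(Y)\mid X]-\mathbb E\phi(Y),\qquad \mathcal D(R)=\mathbb E\,\|M-\mathbb E[M\mid R]\|^2.$$
We call $\mathcal D(R)$ the *deficiency* of $R$. Characteristic functions determine laws, so $R$ is sufficient if and only if $\mathcal D(R)=0$.

In classification, $M$ is isometric to $2^{1/4}(\eta(X)-\mathbb E\eta(X))$ and lies in a space of dimension $K-1$. There $\mathcal D(R)/\sqrt2$ is the increase in the optimal Brier score when $X$ is replaced by $R$.

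## 3 Main results

The following conditions are in force throughout.

**Assumption 1** (Regularity conditions).

- (A1) $\mathbb E|Y|^2<\infty$ and $\|M\|\le B$ almost surely.
- (A2) $\gamma$ has a Lebesgue density $p$ and a finite second moment.

**Remark 1.** The bound on $M$ holds whenever $\mathbb E[\,|Y|\mid X]$ is bounded. In classification we take $B=2$. Condition (A2) covers Gaussian and uniform references.

### 3.1 Results for classification

**Theorem 1** (Failure at the correct dimension). *Let $r\ge1$, $K\ge r+2$ and $\gamma=N(0,I_r)$. There is a $K$-class problem with $X\sim N(0,I_r)$ and continuous $\eta$ with the following properties.*

*(a) The Bayes classifier predicts class 1 if $X_1>0$ and class 2 if $X_1<0$.*

*(b) The maximizers are exactly the vectors $OZ$, where $O$ is an orthogonal matrix, $\Phi$ is the standard normal distribution function, and*
$$Z=\big(\Phi^{-1}(2\Phi(|X_1|)-1),\,X_2,\dots,X_r\big).$$

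*In particular, every maximizer is independent of the Bayes classifier, and none is sufficient.*

**Remark 2.** Here the identity map is sufficient and has law $\gamma$, but it is not optimal. This contradicts Theorem 3.2 in the arXiv version of Huang et al. (2020), which states that every sufficient Gaussian representation is optimal. It also rules out the weaker statement that some sufficient representation is optimal.

**Theorem 2** (Sufficiency for $K$ classes). *In any $K$-class problem, every maximizer $R$ satisfies*
$$\operatorname{rank}\operatorname{Cov}(\eta(X)\mid R)\le\max\{K-1-r,\,0\}\quad\text{almost surely.}$$
*Hence every maximizer is sufficient when $r\ge K-1$. In that case there is a nondecreasing function $\Omega$, depending only on $\gamma$ and $K$, with $\Omega(s)\to0$ as $s\to0$, such that*
$$\mathcal D(R)\le\Omega(\Delta(R))$$
*for every $K$-class problem and every representation $R$.*

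**Remark 3.** Theorems 1 and 2 show that $K-1$ is the exact threshold for a Gaussian reference. Theorem 2 needs no smoothness of $\eta$ and no condition on the law of $X$.

### 3.2 Results for general responses

When $K$ is large or $Y$ is continuous, we use the dimension of the family of conditional laws.

**Assumption 2** (Scalar index).

- (A3) There are $T=t(X)\in[0,1]$ and laws $(P_t)_{t\in[0,1]}$ with finite first moments such that $Y\mid X\sim P_T$.
- (A4) The function $D(t,s)=\iint|y-\tilde y|\,dP_t(y)\,dP_s(\tilde y)$ is bounded and continuous. The distributional second derivative of $D(\cdot,s)$ on $(0,1)$ is a measure whose total variation is bounded uniformly in $s$.

**Remark 4.** Assumption 2 holds for scalar regression $Y=f(X)+\varepsilon$ with any bounded measurable $f$ and any independent noise of finite variance, including $\varepsilon=0$. Indeed, $D(\cdot,s)$ is then convex and uniformly Lipschitz. It also holds, for any number of classes, when $\eta$ is a Lipschitz function of $T$ whose derivative has bounded variation.

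**Theorem 3** (Two dimensions for a scalar index). *Under Assumption 2, if $r\ge2$, then every maximizer is sufficient, and $\Delta(R_n)\to0$ implies $\mathcal D(R_n)\to0$. For $r=1$ and $\gamma=N(0,1)$, there is a problem satisfying Assumption 2 in which no maximizer is sufficient.*

**Assumption 3** (Dimension of the conditional laws).

- (A5) There are $A\ge1$ and $k\ge0$ such that, for every $\epsilon\in(0,1]$, the support of $M$ can be partitioned into at most $A\epsilon^{-k}$ Borel sets of diameter at most $\epsilon$.

For example, (A5) holds when $M$ is a Lipschitz function of a bounded $k$-dimensional statistic.

**Theorem 4** (Deficiency bound). *Under Assumption 3, if $r>2k$, then every maximizer is sufficient. If $p$ is also bounded, then every representation satisfies*
$$\mathcal D(R)\le C\,\Delta(R)^{\alpha},\qquad \alpha=\frac{r-2k}{(4k+9)\,r},$$
*where $C$ depends only on $A,B,k$ and $\gamma$.*

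**Remark 5.** By Jensen's inequality, an estimator $\hat R$ satisfies $\mathbb E\mathcal D(\hat R)\le C(\mathbb E\Delta(\hat R))^\alpha$. Any rate for the excess risk therefore gives a rate for sufficiency. We have not optimized $\alpha$.

**Remark 6.** Huang et al. (2020) use the penalty $\lambda\,\mathrm{KL}(\mathrm{law}(R)\,\|\,N(0,I_r))$. For any $\lambda>0$, a minimizer of their penalized loss has finite divergence, so its law satisfies (A2). It also maximizes $\mathcal V$ among representations with that law. The sufficiency statements in Theorems 2–4 thus apply to it.

## 4 Conclusion

Maximizing distance covariance under a distribution constraint can discard the information that determines the optimal prediction, even when a sufficient representation of the chosen dimension exists. Additional dimensions restore sufficiency, with exact thresholds $K-1$ for $K$ classes and $2$ for a scalar index.

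Two points remain open. Under (A5) with integer $k\ge1$, our results place the threshold between $k+1$ and $2k+1$ but do not determine it. The lower end holds because the example of Theorem 1 satisfies (A5) with $k=r$. Also, our counterexamples are proved only for the Gaussian reference.

---

# Supplementary Material

Section A reduces the problem to couplings. Sections B and C prove the results of Sections 3.1 and 3.2. Section D states the cited theorems.

## A Reduction to couplings

Let $\mu$ be a scalar or $\mathcal H$-valued measure on $\mathbb R^r$ with total mass zero and finite first moment. By (1),
$$\mathcal E(\mu):=-\iint|u-v|\,\langle d\mu(u),d\mu(v)\rangle=c_r^{-1}\int\|\hat\mu(\xi)\|^2|\xi|^{-r-1}d\xi .$$
So $\mathcal E$ is a positive definite quadratic form, and $\mathcal E(\mu)\ge\mathcal E(\langle e,\mu\rangle)$ for every unit vector $e$. For scalar $\mu$ and $G\in C_c^\infty$, Cauchy–Schwarz gives
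$$\Big(\int G\,d\mu\Big)^2\le C\,\mathcal E(\mu)\,[G]^2,\qquad [G]^2:=\int|\hat G(\xi)|^2|\xi|^{r+1}d\xi.\tag{2}$$

Let $\nu$ be the law of $M$. For $\pi\in\Pi(\gamma,\nu)$, write $\pi_u$ for the conditional law of $m$ given $u$, and put
$$\mu_\pi(du)=\int m\,\pi(du,dm),\qquad J(\pi)=\mathcal E(\mu_\pi),\qquad F(u)=-\int|u-v|\,d\mu_\pi(v).$$
The map $F$ is $B$-Lipschitz. It is bounded because $\mu_\pi$ has mass zero. For any other coupling $\tilde\pi$,
$$J(\tilde\pi)-J(\pi)=2\int\langle F(u),m\rangle\,d(\tilde\pi-\pi)+\mathcal E(\mu_{\tilde\pi}-\mu_\pi).\tag{3}$$
In particular, a maximizer $\pi$ of $J$ also maximizes the linear functional $\tilde\pi\mapsto\int\langle F(u),m\rangle\,d\tilde\pi$.

**Lemma 1.**

*(a) If $R\sim\gamma$ and $\pi$ is the law of $(R,M)$, then $\mathcal V[R,Y]=J(\pi)$. Every $\pi\in\Pi(\gamma,\nu)$ arises in this way.*

*(b) On couplings of $\gamma$ with centered laws supported in $\{\|m\|\le B\}$, $J$ is weakly continuous and $\mathcal D$ is weakly upper semicontinuous. In particular, $\mathcal V^*$ is attained.*

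*(c) If $X$ has no atoms, the supremum over deterministic representations with law $\gamma$ is $\mathcal V^*$.*

*(d) For every representation $R$ there is a representation $U\sim\gamma$ with $\mathcal D(R)\le\mathcal D(U)$ and $\Delta(U)\le\Delta(R)-(\tau-2B^2)\mathcal W_1(\mathrm{law}(R),\gamma)$.*

*Proof.* (a) Doubly centering $|y-\tilde y|$ gives $-\langle\phi(y)-\mathbb E\phi(Y),\phi(\tilde y)-\mathbb E\phi(Y)\rangle$. Conditioning on $(X,R,X',R')$ therefore gives, for every representation,
$$\mathcal V[R,Y]=-\mathbb E\big[|R-R'|\,\langle M,M'\rangle\big].\tag{4}$$
To realize $\pi$, draw $R$ from $\pi(du\mid m=M)$.

(b) The integrand in (4) is continuous and uniformly integrable over these couplings. Also, $\mathcal D$ is the infimum of the continuous functionals $\int\|m-G(u)\|^2d\pi$ over bounded continuous $G$. Finally, $\Pi(\gamma,\nu)$ is weakly compact.

(c) Fix $\pi$, and partition the support of $\nu$ into countably many Borel cells $C_i$ of diameter at most $\epsilon$. If $\nu(C_i)>0$, the law of $X$ given $M\in C_i$ has no atoms, so a measurable map sends it to $\pi(du\mid m\in C_i)$. These maps define a deterministic $R\sim\gamma$ whose joint law with the cell index is the same as under $\pi$. Replacing $M$ by its cell average in (4) shows that $|\mathcal V[R,Y]-J(\pi)|\le C\epsilon$.

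(d) Draw $U$ from $R$ through a $\mathcal W_1$-optimal coupling, using independent randomness. By (4), $|\mathcal V[R,Y]-\mathcal V[U,Y]|\le2B^2\,\mathbb E|R-U|$. Since $\mathbb E[M\mid U]=\mathbb E[\mathbb E[M\mid R]\mid U]$, we have $\mathcal D(R)\le\mathcal D(U)$. ∎

**Lemma 2.** *Suppose $\pi_u$ is not a point mass for any $u$ in a set $E_0$ with $\gamma(E_0)>0$. Then there are a bounded set $E\subset E_0$ of positive Lebesgue measure, a unit vector $e$, numbers $b_0<b_1$ and $\kappa>0$ such that the sets $A_0=\{\langle e,m\rangle\le b_0\}$ and $A_1=\{\langle e,m\rangle\ge b_1\}$ satisfy*
$$p(u)\pi_u(A_i)\ge\kappa\qquad(u\in E,\ i=0,1).$$

*Proof.* For $\gamma$-almost every $u\in E_0$, separating two support points of $\pi_u$ gives these inequalities with $e$ in a fixed countable dense set and $b_0,b_1,\kappa$ rational. One of these countably many choices works on a set of positive measure. ∎

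When using Lemma 2 we write $\alpha_u=\pi_u(\cdot\mid A_1)$ and $\beta_u=\pi_u(\cdot\mid A_0)$. Then
$$\kappa\,\mathbf 1_E(u)\,du\otimes(\alpha_u+\beta_u)\le\pi.\tag{5}$$

## B Proofs of Section 3.1

### B.1 Proof of Theorem 1

Like Liu and Ruan (2024), we combine a dominant signal with a weak one. To control all nonlinear representations, we build the dominant signal from the top eigenfunctions of the distance kernel.

Let $\gamma=N(0,I_r)$. On mean-zero functions in $L^2(\gamma)$, write $Q(f)=\mathcal E(f\gamma)=\langle f,\mathcal Tf\rangle$. Up to an additive constant, $\mathcal Tf(u)=-\int|u-v|f(v)\,d\gamma(v)$. The operator $\mathcal T$ is compact and positive, and it commutes with orthogonal maps. Its eigenfunctions are Lipschitz. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$.

**Lemma 3.** *We have $\lambda_1=\dots=\lambda_r>\lambda_{r+1}$. An orthonormal basis of the top eigenspace is given by the coordinates of $\zeta(u)=a(|u|)\,u/|u|$, where $a\in C^1[0,\infty)$ is bounded, $a(0)=0$ and $a'>0$.*

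*Proof. Step 1: a spectral gap.* In dimension one the form is $Q_1(f)=2\int(\int_{-\infty}^sf\,d\gamma)^2ds$. Its trace is $2\int\Phi(1-\Phi)=2/\sqrt\pi$, and its value at $f(x)=x$ is $1/\sqrt\pi$. Its restriction to $\{1,x\}^\perp$ thus has trace $1/\sqrt\pi$. That restriction has infinite rank, so its norm $\lambda'$ is strictly less than $1/\sqrt\pi$.

In general, $|u|=k_r\mathbb E_\theta|\langle\theta,u\rangle|$ for a constant $k_r$ and $\theta$ uniform on the sphere. Hence
$$Q(f)=k_r\,\mathbb E_\theta Q_1(f_\theta),\qquad f_\theta(s)=\mathbb E_{U\sim\gamma}[f(U)\mid\langle\theta,U\rangle=s].$$
For linear $f$ this gives $Q(f)=k_r\|f\|^2/(r\sqrt\pi)$.

Now let $f$ be orthogonal to all affine functions. Let $H_n$ be the normalized Hermite polynomials and $H_{n,\theta}=H_n(\langle\theta,\cdot\rangle)$. Then $f_\theta\perp\{1,x\}$ and $\|f_\theta\|^2=\sum_{n\ge2}\langle f,H_{n,\theta}\rangle^2$. Different degrees are orthogonal, and $\langle H_{n,\theta},H_{n,\theta'}\rangle=\langle\theta,\theta'\rangle^n$. So $\mathbb E_\theta[H_{n,\theta}\otimes H_{n,\theta}]$ has the same norm as the integral operator on the sphere with kernel $\langle\theta,\theta'\rangle^n$. For $n\ge2$, Schur's test bounds this norm by $\mathbb E\langle\theta,\theta'\rangle^2=1/r$. Therefore $\mathbb E_\theta\|f_\theta\|^2\le\|f\|^2/r$ and $Q(f)\le k_r\lambda'\|f\|^2/r$. By the min-max principle,
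$$\lambda_r\ge\frac{k_r}{r\sqrt\pi}>\frac{k_r\lambda'}r\ge\lambda_{r+1}.$$

*Step 2: symmetry.* The span of the first $r$ eigenfunctions is invariant under orthogonal maps. By Step 1, its orthogonal projection onto the linear functions is injective, hence bijective. Let $\zeta_i$ be the preimage of $u\mapsto u_i$. The projection commutes with orthogonal maps, so $\zeta(Ou)=O\zeta(u)$. This forces the stated form with $a(0)=0$.

The matrices $(\langle\zeta_i,\zeta_j\rangle)$ and $(\langle\zeta_i,\mathcal T\zeta_j\rangle)$ commute with every $O$, so they are scalar. After rescaling, the $\zeta_i$ are orthonormal eigenfunctions with a common eigenvalue.

*Step 3: monotonicity.* Let $\bar v=(-v_1,v_2,\dots,v_r)$. For $f$ odd in the first coordinate,
$$Q(f)=2\iint_{u_1,v_1>0}\big(|u-\bar v|-|u-v|\big)f(u)f(v)\,d\gamma\,d\gamma,$$
and this kernel is strictly positive. If $\zeta_1$ took both signs on $\{u_1>0\}$, then $\operatorname{sign}(u_1)|\zeta_1|$ would have a larger value of $Q$, which is impossible. So we may assume $a\ge0$.

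With $v_\perp=(v_2,\dots,v_r)$, the eigenvalue equation at $u=(s,0,\dots,0)$ reads
$$\lambda_1a(s)=\int_{v_1>0}\Big(\sqrt{(s+v_1)^2+|v_\perp|^2}-\sqrt{(s-v_1)^2+|v_\perp|^2}\Big)\zeta_1(v)\,d\gamma(v).$$
Thus $a$ is bounded, $C^1$, and positive for $s>0$. For $r\ge2$, strict convexity of $x\mapsto\sqrt{x^2+|v_\perp|^2}$ gives $a'>0$. For $r=1$, we have $\lambda_1a'(s)=2\int_s^\infty a\,d\gamma>0$. ∎

**Proof of Theorem 1.** *Step 1: the construction.* The map $\zeta$ is a $C^1$ diffeomorphism onto the open ball of radius $a_\infty=\sup a$. Its derivative is symmetric, with eigenvalues among $a'(|u|)$ and $a(|u|)/|u|$. Integrating along a segment gives
$$|\zeta(u)-\zeta(z)|\ge\min\{|u-z|,1\}\cdot\min_{[0,|z|+1]}a'.$$
Choose $\tilde w\in C^\infty(\mathbb R^r)$ that is positive on this open ball and zero outside it, and so small that $w=\tilde w\circ\zeta$ satisfies $w(z)\le\min_{[0,|z|+1]}a'$. A series of bump functions with rapidly decreasing coefficients will do. Then
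$$w(z)\min\{|u-z|,1\}\le|\zeta(u)-\zeta(z)|.\tag{6}$$

Let $S=\operatorname{sign}(X_1)$. The vector $Z$ has law $\gamma$ and is independent of $S$. Since $K\ge r+2$, the sum-zero hyperplane of $\mathbb R^K$ contains orthonormal vectors $v_0,\dots,v_r$ with $v_0=(1,-1,0,\dots,0)/\sqrt2$. Set
$$\eta(X)=\Big(\tfrac25,\tfrac25,\tfrac1{5(K-2)},\dots,\tfrac1{5(K-2)}\Big)+\epsilon_0\Big(\sum_{i=1}^r\zeta_i(Z)v_i+\epsilon_1S\,w(Z)\,v_0\Big),$$
where $0<\epsilon_1\le1$. For small $\epsilon_0>0$, this is a probability vector whose first two entries are the largest. Their difference is $\sqrt2\epsilon_0\epsilon_1Sw(Z)$, which proves (a).

As $X_1\to0$ with the other coordinates bounded, $\zeta(Z)\to(-a_\infty,0,\dots,0)$ and $w(Z)\to0$. Hence $\eta$ extends continuously to $\{X_1=0\}$.

Let $U\sim\gamma$ be any representation. Put $f_i(U)=\mathbb E[\zeta_i(Z)\mid U]$ and $g(U)=\mathbb E[Sw(Z)\mid U]$. By (4),
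$$\mathcal V[U,Y]=\sqrt2\,\epsilon_0^2\Big(\sum_iQ(f_i)+\epsilon_1^2Q(g)\Big).\tag{7}$$

*Step 2: the dominant signal.* The matrix $\Sigma=\mathbb E[\zeta(Z)\zeta(U)^\top]$ has singular values at most one. Its squared Frobenius norm is therefore at most its nuclear norm:
$$\|\Sigma\|_F^2\le\max_O\mathbb E\langle\zeta(Z),O\zeta(U)\rangle=r-\tfrac12\min_O\mathbb E|\zeta(Z)-\zeta(OU)|^2.$$
Replacing $U$ by $OU$ changes neither its law nor $\mathcal V$. So assume the minimum is attained at $O=I$, and call it $\ell^2$. Since $\sum_i\|f_i\|^2\le r$, Lemma 3 gives
$$\sum_iQ(f_i)\le r\lambda_{r+1}+(\lambda_1-\lambda_{r+1})\|\Sigma\|_F^2\le r\lambda_1-\tfrac12(\lambda_1-\lambda_{r+1})\,\ell^2.\tag{8}$$

*Step 3: the weak signal.* Let $\mu=g\gamma$ and $G(u)=-\int|u-v|\,d\mu(v)$. By (1),
$$G(u)-G(0)=c_r^{-1}\int(e^{i\langle\xi,u\rangle}-1)\,\hat\mu(\xi)\,|\xi|^{-r-1}d\xi.$$
Splitting at $|\xi|=1$ gives $G=\text{const}+G_1+G_2$. The low-frequency part $G_1$ vanishes at $0$ and, by Cauchy–Schwarz, is $C\sqrt{Q(g)}$-Lipschitz. The high-frequency part satisfies
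$$\|G_2\|_{H^1}^2\le C\int_{|\xi|>1}|\hat\mu|^2|\xi|^{-2r}d\xi\le C\,Q(g).$$

Let $\mathcal M$ be the Hardy–Littlewood maximal operator, and set
$$G^\sharp(u)=C\sqrt{Q(g)}\,(1+|u|)+|G_2(u)|+C\,\mathcal M|\nabla G_2|(u).$$
Theorem D.2 shows that $\|G^\sharp\|_{L^2(\gamma)}\le C\sqrt{Q(g)}$ and that, for $u,z$ outside a null set,
$$|G(u)-G(z)|\le\min\{|u-z|,1\}\,\big(G^\sharp(u)+G^\sharp(z)\big).$$
Since $S$ is centered and independent of $Z$, (6) yields
$$Q(g)=\mathbb E\big[Sw(Z)(G(U)-G(Z))\big]\le\mathbb E\big[|\zeta(U)-\zeta(Z)|\,(G^\sharp(U)+G^\sharp(Z))\big]\le C\ell\sqrt{Q(g)}.$$
Thus $Q(g)\le C\ell^2$, with $C$ depending only on $r$.

*Step 4: conclusion.* For small $\epsilon_1$, (8) and Step 3 bound the bracket in (7) by $r\lambda_1-c\ell^2$. The choice $U=Z$ attains $r\lambda_1$. So $U$ is a maximizer exactly when $\ell=0$. Since $\zeta$ is injective, this proves (b). Finally, $OZ$ is independent of $S$, so it does not determine $\eta(X)$. ∎

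### B.2 Proof of Theorem 2

Here $\nu$ may be any centered law with bounded support in $\mathbb R^{K-1}$. Let $\pi$ maximize $J$, and let $g\in L^1$ be the Lebesgue density of $\mu_\pi$. Then $F:\mathbb R^r\to\mathbb R^{K-1}$ is $C^1$, with bounded derivative
$$DF(u)=-\int g(v)\,n(u-v)^\top dv,\qquad n(x)=x/|x|.$$

We will exchange mass between two nearby balls of radius about $h$. The quadratic term in (3) then gains order $h^{2r+1}$. The next two lemmas show that where $DF$ has a kernel, the linear term can be made $o(h^{2r+1})$.

**Lemma 4.** *If $0$ is a Lebesgue point of $g$, there are matrix polynomials $P_h$ of degree at most $r$ with $\sup_{\mathbb B(0,h)}|DF-P_h|=o(h^r)$ as $h\to0$.*

*Proof.* Write $g=g(0)\chi+\tilde g$, where $\chi\in C_c^\infty$ equals one near $0$. The first term contributes a smooth function to $DF$, with Taylor error $O(h^{r+1})$.

The function $\omega(s)=\int_{|v|\le s}|\tilde g|$ is bounded, and it is $o(s^r)$ as $s\to0$. The part of $\tilde g$ on $|v|\le2h$ contributes at most $\omega(2h)=o(h^r)$. For $|v|>2h$, replace $u\mapsto n(u-v)$ by its Taylor polynomial of degree $r$ at $0$. By homogeneity of $n$, the total error is at most
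$$Ch^{r+1}\int_{|v|>2h}\frac{|\tilde g(v)|}{|v|^{r+1}}dv\le Ch^{r+1}\int_{2h}^\infty\frac{\omega(s)}{s^{r+2}}ds=o(h^r).\qquad∎$$

**Lemma 5.** *Suppose $DF$ has rank $\rho<r$ on a measurable set $E$, and $0\in E$ is a density point of $E$ and a Lebesgue point of $g$. Then there are a vector $z$ with $|z|=7$ and, for small $h$, injective $C^1$ maps $\Theta_h$ such that, uniformly on $\mathbb B(0,h)$,*
$$\Theta_h(u)=u+hz+o(h),\qquad D\Theta_h(u)=I+o(1),\qquad F(\Theta_h(u))-F(u)=o(h^{r+1}).$$

*Proof.* Permute rows and columns so that the leading $\rho\times\rho$ minor $d_0$ of $DF$ is nonzero at $0$. If $\rho=0$, set $d_0=1$. The map $\Psi=(F_1,\dots,F_\rho,u_{\rho+1},\dots,u_r)$ is a $C^1$ diffeomorphism near $0$. Let $y=(0,\dots,0,b)$, with $b$ chosen so that $z=D\Psi(0)^{-1}y$ has length 7. Define
$$\Theta_s(u)=\Psi^{-1}(\Psi(u)+sy).$$
The first two claims follow from the continuity of $D\Psi$.

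For $|u|\le h$, the curve $s\mapsto\Theta_s(u)$, $0\le s\le h$, stays in $\mathbb B(0,9h)$. The functions $F_1,\dots,F_\rho$ are constant along it. For $i>\rho$, the Schur complement formula shows that $F_i$ has derivative $b\,d_i/d_0$ along it. Here $d_i$ is the minor of $DF$ with rows $1,\dots,\rho,i$ and columns $1,\dots,\rho,r$.

By Lemma 4 and the boundedness of $DF$, on $\mathbb B(0,9h)$ the minor $d_i$ is within $o(h^r)$ of a polynomial of degree at most $r^2$. Since $d_i=0$ on $E$, that polynomial is $o(h^r)$ on at least half of the ball. By Theorem D.3 it is $o(h^r)$ on the whole ball, and so is $d_i$. Integrating along the curve proves the third claim. ∎

**Proof of Theorem 2.** *Step 1: points where $\operatorname{rank}DF<r$.* We claim that $\pi_u$ is a point mass for $\gamma$-almost every such $u$. Otherwise Lemma 2 gives a set $E$ on which the rank is a constant $\rho<r$. After a translation, Lemma 5 applies.

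Let $E_h=\{u\in E\cap\mathbb B(0,h):\Theta_h(u)\in E\}$. Since $0$ is a density point and $D\Theta_h\to I$, this set has measure at least $ch^r$. Let $\sigma$ be $\kappa/2$ times Lebesgue measure on $E_h$. For small $h$, both $\sigma$ and its image under $\Theta_h$ have densities at most $\kappa\mathbf 1_E$. Define
$$\tilde\pi=\pi+\int(\delta_u-\delta_{\Theta_h(u)})\otimes(\beta_{\Theta_h(u)}-\alpha_u)\,d\sigma(u).$$
This measure is nonnegative by (5), and it has the same marginals as $\pi$. By Lemma 5, the linear term in (3) is $o(h^{2r+1})$.

For the quadratic term, $\langle e,\mu_{\tilde\pi}-\mu_\pi\rangle=(\Theta_h)_\#\vartheta-\vartheta$ for a measure $\vartheta\ge(b_1-b_0)\sigma$ carried by $\mathbb B(0,h)$. Its image is carried by $\mathbb B(hz,2h)$. These balls have diameters $2h$ and $4h$ and are at distance $4h$. Hence
$$\mathcal E(\mu_{\tilde\pi}-\mu_\pi)\ge(8h-2h-4h)\,\vartheta(\mathbb R^r)^2\ge ch^{2r+1}.$$
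For small $h$ this gives $J(\tilde\pi)>J(\pi)$, a contradiction.

*Step 2: points where $\operatorname{rank}DF=r$.* Apply Theorem D.1 to the cost $\langle F(u),m\rangle$ on $\mathbb R^r\times\operatorname{supp}\nu$. The potential $\psi_1$ is Lipschitz, so it is differentiable $\gamma$-almost everywhere. For $\pi$-almost every $(u,m)$, the function $\psi_1-\langle F,m\rangle$ has a minimum at $u$. Therefore
$$DF(u)^\top m=\nabla\psi_1(u).$$
Where the rank is $r$, this confines $\pi_u$ to an affine subspace of dimension $K-1-r$. Together with Step 1, this proves the rank bound.

*Step 3: the uniform bound.* Let $r\ge K-1$. Define $\Omega(s)$ as the supremum of $\mathcal D(R)$ over all $K$-class problems and all $R$ with $\Delta(R)\le s$. Suppose $\Omega(s)\not\to0$. By Lemma 1(d), there are $\pi_n\in\Pi(\gamma,\nu_n)$ with $\mathcal V^*(\nu_n)-J(\pi_n)\to0$ and deficiency at least $c>0$.

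By tightness, a subsequence converges weakly to some $\pi\in\Pi(\gamma,\nu)$. Gluing couplings and applying Cauchy–Schwarz in (4) bounds $|\mathcal V^*(\nu_n)-\mathcal V^*(\nu)|$ by a constant times the 2-Wasserstein distance between $\nu_n$ and $\nu$, which tends to zero. By Lemma 1(b), $\pi$ maximizes $J$ and has deficiency at least $c$. This contradicts Steps 1 and 2. ∎

## C Proofs of Section 3.2

### C.1 Proof of Theorem 3

For $r=1$, take the example of Theorem 1 and put $T=S(\zeta(Z)+a_\infty)$. Then $\eta$ is an affine function of $|T|$ and $\operatorname{sign}(T)\,\tilde w(|T|-a_\infty)$. It is smooth in $T$ apart from a corner at $0$. After rescaling $T$ to $[0,1]$, Assumption 2 holds, and no maximizer is sufficient.

Now let $r\ge2$. We work with couplings of $\gamma$ and the law $\nu_T$ of $T$, and write $M=m(T)$, where $m(t)=\int\phi\,dP_t-\mathbb E\phi(Y)$. Section A applies with $m(t)$ in place of $m$. Suppose a maximizer $\pi$ is not sufficient. Take $E,e,b_0,b_1,\kappa$ from Lemma 2, and regard $A_0,A_1$ as subsets of $[0,1]$. Constants below may depend on $\pi$, but not on the integer $N$.

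*Step 1: moving $t$ within a cell costs $O(N^{-2})$.* The kernel $\langle m(t),m(t')\rangle$ is minus the doubly centered version of $D$. By (A4) it is uniformly Lipschitz in $t$, and the measures $\varrho_{t'}=|\partial_t^2\langle m(\cdot),m(t')\rangle|$ have uniformly bounded mass. Since $M$ is centered,
$$c(u,t):=\langle F(u),m(t)\rangle=-\int\big(|u-u'|-|u|\big)\langle m(t),m(t')\rangle\,d\pi(u',t').$$
So $c(u,\cdot)$ is uniformly Lipschitz, and $|\partial_t^2c(u,\cdot)|\le\varrho$ for the finite measure $\varrho=\int|u'|\varrho_{t'}\,d\pi$.

Take $\psi_1,\psi_2$ from Theorem D.1, and let $s(u,t)=\psi_1(u)+\psi_2(t)-c(u,t)$. Then $s\ge0$, and $s=0$ holds $\pi$-almost everywhere. By (3) and optimality,
$$\mathcal E(\mu_{\tilde\pi}-\mu_\pi)\le2\int s\,d\tilde\pi\qquad\text{for all }\tilde\pi\in\Pi(\gamma,\nu_T).\tag{9}$$

Let $\Lambda$ be a Lipschitz function with $\Lambda''=\varrho$. Each $c(u,\cdot)+\Lambda$ is convex, so $\psi_2+\Lambda$ is convex and Lipschitz. Its second derivative $\tilde\varrho$ is a finite measure, and $\partial_t^2s(u,\cdot)\le\tilde\varrho$ for all $u$.

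If $s(u,t)=0$ at a point $t$ of an open interval $I$, then $\partial_ts(u,t-)\le0\le\partial_ts(u,t+)$. Integrating twice gives $s(u,\cdot)\le|I|\,\tilde\varrho(I)$ on $I$.

Partition $[0,1]$ into $O(N)$ singletons and open intervals with $|I|\le1/N$ and $\tilde\varrho(I)\le C/N$. Refine the partition by $A_0$ and $A_1$, obtaining $n_0\le CN$ cells. If $s(u,\cdot)$ vanishes somewhere on a cell, it is at most $CN^{-2}$ on that cell.

*Step 2: an upper bound on the energy.* Let $\mathcal K$ be the Markov kernel that redraws $t$ from $\nu_T$ conditioned on the cell of $t$. For $|f|\le\kappa\mathbf 1_E$, put
$$\pi_f=\pi+f(u)\,du\otimes(\alpha_u-\beta_u).$$
By (5), $\pi_f\ge0$. Its first marginal is $\gamma$, and it is absolutely continuous with respect to $\pi$.

Require that $\pi_f$ give each cell its $\nu_T$-mass. These are $n_0$ homogeneous linear conditions on $f$. Under them, $\pi_{\pm f}\mathcal K\in\Pi(\gamma,\nu_T)$, and Step 1 gives $\int s\,d(\pi_{\pm f}\mathcal K)\le CN^{-2}$. By (9),
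$$\mathcal E(\mu_{\pi_f\mathcal K}-\mu_{\pi_{-f}\mathcal K})\le CN^{-2}.$$
The $e$-component of this measure is $2f\omega\,du$, where $\omega(u)=\int\langle e,m\rangle\,d(\alpha_u\mathcal K-\beta_u\mathcal K)$. Since $\mathcal K$ preserves $A_0$ and $A_1$, we have $\omega\ge b_1-b_0$ on $E$.

Substitute $f=\kappa(b_1-b_0)g/\omega$. Then every $g$ with $|g|\le\mathbf 1_E$ that satisfies $n_0$ given homogeneous linear conditions has integral zero and
$$\mathcal E(g\,du)\le CN^{-2}.\tag{10}$$

*Step 3: a lower bound on the energy.* Let $h=c_0N^{-1/r}$. For small $h$, the set $E$ fills at least half of each of at least $ch^{-r}$ cubes in the grid of side $h$. Keep $n\ge c'h^{-r}$ of these cubes $Q_i$, with centers $z_i$, whose concentric doubles have disjoint interiors. Choose $c_0$ so small that $n\ge2n_0$.

Consider $g=\sum_ix_i\mathbf 1_{E\cap Q_i}$. The vectors $x\in[-1,1]^n$ satisfying the $n_0$ conditions form a nonempty polytope. At an extreme point, at least $n-n_0$ coordinates equal $\pm1$, so $|x|^2\ge n/2$. Fix such an $x$.

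Let $G=\sum_ix_i\chi((\cdot-z_i)/h)$, where $\chi$ is smooth, equals one on the centered unit cube, and is supported inside its double. Then
$$\int Gg\ge\tfrac12h^r|x|^2,\qquad[G]^2\le C\|G\|_{L^2}\|D^{r+1}G\|_{L^2}\le Ch^{-1}|x|^2.$$
By (2), $\mathcal E(g\,du)\ge ch^{2r+1}|x|^2\ge cN^{-1-1/r}$. For $r\ge2$ and large $N$, this contradicts (10).

So every maximizer is sufficient. The statement about sequences follows from Lemma 1(b), (d) and the compactness of $\Pi(\gamma,\nu)$. ∎

### C.2 Proof of Theorem 4

The condition $r>2k$ comes from counting pairs of points, as in the embedding theorem of Sauer et al. (1991).

Rescale $M$ so that $B=1$. By Lemma 1(d), it suffices to consider $R\sim\gamma$. Let $\pi$ be its coupling and $\Delta=\Delta(R)$, and suppose $\theta^2:=\mathcal D(R)\in(0,1]$.

*Step 1: an event on which information is lost.* Draw $U\sim\gamma$, and then draw $M_1,M_2$ independently from $\pi_U$. The difference $W=M_2-M_1$ satisfies $\mathbb E\|W\|^2=2\theta^2$ and $\|W\|\le2$. Hence $\mathbb P(\|W\|\ge\theta)\ge\theta^2/4$.

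Apply (A5) at scale $\theta/4$. For some pair of cells, the event that $\|W\|\ge\theta$ and $(M_1,M_2)$ lies in that pair has probability at least $c\theta^{2+2k}$. On this event $W$ varies by at most $\theta/2$, so $\langle e,W\rangle\ge\theta/2$ for a fixed unit vector $e$.

Intersect the event with $\{|U|\le L,\ p(U)\le P\}$, where $L\ge1$ and $P$ are large enough to retain half of its probability. Call the result $\mathcal A$, so that
$$a:=\mathbb P(\mathcal A)\ge c\theta^{2+2k}.$$
By Chebyshev's inequality we may take $L=C\theta^{-1-k}$. If $p$ is bounded, take $P=\sup p$.

*Step 2: two nearby pairs.* Apply (A5) at a scale $\epsilon\le1$. From now on, let $(U,M_1,M_2)$ have its law conditioned on $\mathcal A$. Let $(\tilde U,\tilde M_1,\tilde M_2)$ be a conditionally independent copy given the pair of cells containing $(M_1,M_2)$. Then $\|M_i-\tilde M_i\|\le\epsilon$.

There are at most $A^2\epsilon^{-2k}$ pairs of cells, and $U$ has density at most $P/a$. Summing over these pairs $\mathsf C$,
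$$\mathbb P(|U-\tilde U|\le h)\le\sum_{\mathsf C}\sup_z\mathbb P\big(U\in\mathbb B(z,h),\ \mathsf C\big)\le C\epsilon^{-2k}Ph^r/a.$$
Therefore
$$\bar h:=\mathbb E|U-\tilde U|\ge c\,(a\epsilon^{2k}/P)^{1/r}.\tag{11}$$

*Step 3: two opposite exchanges.* Choose a coordinate $j$ with $\mathbb E|U_j-\tilde U_j|\ge\bar h/r$, and let $\iota=\mathbf 1\{U_j>\tilde U_j\}$. Define
$$\pi_+=\pi+\tfrac a2\,\mathbb E\big[\iota\,(\delta_U-\delta_{\tilde U})\otimes(\delta_{\tilde M_2}-\delta_{M_1})\big],$$
$$\pi_-=\pi+\tfrac a2\,\mathbb E\big[\iota\,(\delta_U-\delta_{\tilde U})\otimes(\delta_{\tilde M_1}-\delta_{M_2})\big].$$
Each pair $(U,M_i)$ or $(\tilde U,\tilde M_i)$ has law at most $\pi/a$, so $\pi_\pm\in\Pi(\gamma,\nu)$.

Add the two instances of (3). Since $F$ is 1-Lipschitz, the linear terms sum to
$$a\,\mathbb E\big[\iota\,\langle F(U)-F(\tilde U),\,(\tilde M_1-M_1)+(\tilde M_2-M_2)\rangle\big]\ge-2a\epsilon\bar h.$$
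The quadratic terms sum to at least $\frac12\mathcal E(\mu_{\pi_+}-\mu_{\pi_-})$, where
$$\mu_{\pi_+}-\mu_{\pi_-}=\tfrac a2\,\mathbb E\big[\iota\,(\delta_U-\delta_{\tilde U})(W+\tilde W)\big].$$

Let $G(u)=u_j\chi(u/L)$, where $\chi\in C_c^\infty$ equals one on the unit ball. By scaling, $[G]^2\le CL$. Since $\langle e,W+\tilde W\rangle\ge\theta$ and $U,\tilde U$ are exchangeable,
$$\int G\,d\langle e,\mu_{\pi_+}-\mu_{\pi_-}\rangle\ge\frac{a\theta}2\,\mathbb E(U_j-\tilde U_j)_+\ge\frac{a\theta\bar h}{4r}.$$
Using (2) and $J(\pi_\pm)\le\mathcal V^*$, we obtain
$$2\Delta\ge a\bar h\Big(\frac{c\,a\theta^2\bar h}L-2\epsilon\Big).\tag{12}$$

*Step 4: choice of scale.* Because $2k<r$, (11) makes the right side of (12) positive for small $\epsilon$. Thus $\mathcal D(R)>0$ implies $\Delta>0$, and every maximizer is sufficient.

Now let $p$ be bounded. Since $(2+2k)/r\le3$, Step 1 and (11) give
$$a\theta^2\bar h/L\ge c\,\theta^{8+3k}\epsilon^{2k/r}.$$
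Take $\epsilon=c'\theta^{(8+3k)r/(r-2k)}$ with $c'$ small. The bracket in (12) is then at least $\epsilon$, which also forces $\bar h\ge c\epsilon$. Hence
$$\Delta\ge c\,a\epsilon^2\ge c\,\theta^{(18+8k)r/(r-2k)}=c\,\mathcal D(R)^{1/\alpha}.\qquad∎$$

## D Theorems cited in the proofs

**Theorem D.1** (Kantorovich duality; Villani, 2009, Theorem 5.10). *Let $c$ be bounded and continuous on a product of Polish spaces, and let $\pi$ maximize $\int c\,d\pi$ among couplings with given marginals. There are bounded Borel functions $\psi_1,\psi_2$ with*
$$\psi_1(u)=\sup_t[c(u,t)-\psi_2(t)],\qquad\psi_2(t)=\sup_u[c(u,t)-\psi_1(u)],$$
*such that $\psi_1(u)+\psi_2(t)=c(u,t)$ for $\pi$-almost every $(u,t)$.*

**Theorem D.2** (Pointwise Sobolev inequality; see Hajłasz, 1996). *If $G\in H^1(\mathbb R^r)$, then for all $u,z$ outside a Lebesgue null set,*
$$|G(u)-G(z)|\le C_r|u-z|\big(\mathcal M|\nabla G|(u)+\mathcal M|\nabla G|(z)\big).$$
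*By the Hardy–Littlewood maximal theorem, $\|\mathcal M|\nabla G|\|_{L^2}\le C_r\|\nabla G\|_{L^2}$.*

**Theorem D.3** (Remez inequality; Brudnyi and Ganzburg, 1973). *Let $E$ be a measurable subset of a ball $\mathbb B\subset\mathbb R^r$ with at least half of its volume. Every polynomial $P$ of degree at most $n$ satisfies $\sup_{\mathbb B}|P|\le C_{n,r}\sup_E|P|$.*
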